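\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\NN}{\mathbb N}
\newcommand{\Ladv}{\mathcal L^{\mathrm{adv}}_k}
\newcommand{\Lnom}{\mathcal L^{\mathrm{nom}}_A}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Short Proof of the Query Learning Bounds for Advice and Nominal Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Query Learning Bounds}
\institute{}
\maketitle

\begin{abstract}
Zhou proved that nominal DFAs with $n$ orbits and nominal dimension $k$, over a fixed alphabet, can be learned with $n^{O(k)}/k^k$ membership and proper equivalence queries. We give a short, elementary proof. A nominal automaton can reuse the data values it has forgotten, so a fixed set of $O(k)$ values suffices both to count the languages and to tell orbits apart. This removes the structure theory of nominal sets and the enumeration of permutation groups from the proof. It also strengthens the bound to $(2k)^{O(k)}n^3\log n$, in which the exponent of $n$ is independent of $k$. We recover Zhou's bound for advice DFAs as well, improved by a factor of $n$.

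\keywords{Advice automata \and Nominal automata \and Query learning}
\end{abstract}

\section{Introduction}

Angluin's $L^*$ algorithm \cite{angluin} identifies a regular language from membership and equivalence queries. The number of queries it makes depends on the size of the target DFA and on the length of the counterexamples it receives. Chase and Freitag \cite{chase-freitag} removed the second dependence, at the price of ignoring running time, by estimating the Littlestone and consistency dimensions of the class to be learned.

Zhou \cite{zhou} carried out this program for two extensions of DFAs. An \emph{advice DFA} \cite{kruckman} may use a different transition function at each position of its input. A \emph{nominal DFA} \cite{bkl} reads letters built from an infinite supply of data values, called atoms, of which it can store a bounded number and which it can compare for equality. Most of \cite{zhou} is devoted to the nominal case. Our purpose is to show that this case needs little more than the argument for ordinary DFAs.

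\subsubsection{Organization of Paper and Summary of Results}

Section~\ref{sec:prelim} describes the learner, which is the usual majority-vote learner, and fixes notation for automata.

Section~\ref{sec:advice} treats the class $\Ladv(n,m)$ of languages that $n$-state advice DFAs define on strings of length at most $m$ over $k$ letters. Zhou \cite[Theorem~4]{zhou} obtained the bound $O(n^3mk\log n)$ with hypotheses of $2n$ states. Either half of the following theorem implies it.

\medskip\noindent
\textbf{Theorem~\ref{thm:advice}.}
\emph{For $n\ge2$ and $m,k\ge1$, the (EQ+MQ)-query complexity of $\Ladv(n,m)$ is $O(n^2mk\log n)$ with queries from $\Ladv(2n,m)$, and $O(n^3mk\log n)$ with queries from $\Ladv(n,m)$.}
\medskip

Section~\ref{sec:nominal}, which is independent of Section~\ref{sec:advice}, proves the main result. Write $\Lnom(n,k)$ for the class of languages over $A$ that have a nominal DFA with at most $n$ orbits and nominal dimension at most $k$.

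\medskip\noindent
\textbf{Theorem~\ref{thm:nominal}.}
\emph{Fix an orbit-finite alphabet $A$. For $n\ge2$ and $k\ge1$, the (EQ+MQ)-query complexity of $\Lnom(n,k)$ with queries from $\Lnom(n,k)$ is at most $(2k)^{O(k)}n^3\log n$. In particular, it is at most $n^{O(k)}/k^k$ for $k\le n^{O(1)}$.}
\medskip

The last bound is \cite[Theorem~6]{zhou}. The conditions on $n$ and $k$ are implicit there: they describe exactly the range in which a bound of that form can hold (Remark~\ref{rem:range}).

\subsubsection{Discussion \& Related Work}

Zhou's proof of the nominal bound has two parts, joined by a general theorem of Chase and Freitag. The first part counts automata. It uses the representation of single-orbit nominal sets by permutation groups, a classification of the equivariant maps between such sets, estimates for the number of orbits of a product, and Pyber's bound \cite{pyber} on the number of subgroups of a symmetric group. The second part certifies that a language has too many orbits. It represents the orbits by \emph{short} strings, which may contain a number of atoms linear in $n$, and must then construct a small family of permutations of these atoms and reduce an arbitrary permutation to a member of the family.

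We keep the two-part outline, but represent orbits by strings with \emph{few atoms}, of any length. One induction (Lemma~\ref{lem:reuse}) shows that $N=2k+p$ atoms suffice, where $p$ is the nominal dimension of $A$. In the first part it then remains to count ordinary DFAs. In the second we can afford to try all $N!$ permutations. The only fact we use without proof is the existence of least supports, which underlies the definition of nominal dimension.

The ingredients have earlier sources. Lemma~\ref{lem:learner} is a form of the majority-vote argument of Heged\H{u}s \cite{hegedus} and Hellerstein et al.\ \cite{hprw}; see also \cite{hayashi}. Reusing forgotten data values goes back to Kaminski and Francez \cite{kaminski-francez}. It is applied to pairs of runs, with $2k+1$ values, in \cite{quaas}, and to nominal automata with name allocation in \cite{urbat}. Frank et al.\ \cite{frank} learn a different model, bar automata, through a finite subalphabet. The pigeonhole argument on $n+1$ inequivalent strings appears in \cite{chase-freitag,zhou}, and we follow \cite{zhou} in detecting a large support by transpositions. Our contribution is the observation that reusing atoms settles both difficult parts of Zhou's proof. For advice DFAs, Zhou's argument is already short; ours refines it by averaging and by counting accepting and rejecting states separately.

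The $L^*$-style learners for nominal DFAs of Moerman et al.\ \cite{moerman} and Fujinami \cite{fujinami} have been implemented, but their query bounds depend on the length of the counterexamples. As in \cite{chase-freitag,zhou}, our bounds do not, and we make no claim about running time.

\section{Preliminaries}\label{sec:prelim}

\subsection{Query learning}

A \emph{concept} on a set $X$ is a function $X\to\{0,1\}$. Let $\mc C\subseteq\mc H$ be nonempty sets of concepts. A learner seeks an unknown target $T\in\mc C$. A \emph{membership query} (MQ) names some $x\in X$ and receives $T(x)$. An \emph{equivalence query} (EQ) names some $H\in\mc H$; it succeeds if $H=T$, and otherwise receives an arbitrary $x$ with $H(x)\ne T(x)$. The \emph{(EQ+MQ)-query complexity of $\mc C$ with queries from $\mc H$} is the least number of queries within which some strategy is guaranteed a successful EQ. Equivalence queries are called \emph{proper} when $\mc H=\mc C$.

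\begin{definition}[Consensus]
Let $V$ be a nonempty finite set of concepts and let $c\ge2$ be real. A concept $H$ is a \emph{$c$-consensus} of $V$ if, at each $x\in X$, fewer than $|V|/c$ members of $V$ disagree with $H$.
\end{definition}

\begin{lemma}[cf.\ \cite{hegedus,hprw}]\label{lem:learner}
Suppose that $\mc C$ is finite and that every $c$-consensus of a nonempty subset of $\mc C$ lies in $\mc H$. Then the (EQ+MQ)-query complexity of $\mc C$ with queries from $\mc H$ is at most $1+c\ln|\mc C|$.
\end{lemma}

\begin{proof}
Let $V$ consist of the members of $\mc C$ that fit all answers so far, and let $H$ be their pointwise majority, with ties broken arbitrarily. If $H$ is a $c$-consensus of $V$, submit it as an EQ; a counterexample eliminates at least half of $V$. Otherwise there is an $x$ at which each value is taken by at least $|V|/c$ members of $V$, and we submit $x$ as an MQ. Every query other than a successful EQ thus multiplies $|V|$ by at most $1-1/c\le e^{-1/c}$. Since the target stays in $V$, there are at most $c\ln|\mc C|$ such queries. \qed
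\end{proof}

We need just one property of a consensus.

\begin{lemma}\label{lem:pairs}
Let $H$ be a $c$-consensus of $V$, let $t\ge1$, and suppose that $H(x_i)\ne H(y_i)$ for $i=1,\dots,t$. Then some $L\in V$ has $L(x_i)=L(y_i)$ for fewer than $2t/c$ indices $i$, and hence for none if $t\le c/2$.
\end{lemma}

\begin{proof}
If $L(x_i)=L(y_i)$, then $L$ disagrees with $H$ at $x_i$ or at $y_i$. For each $i$ this holds for fewer than $2|V|/c$ members $L$ of $V$. Sum over $i$ and average over $V$. \qed
\end{proof}

\subsection{Deterministic automata}

A \emph{language} over $\Sigma$ is a concept on $\Sigma^*$. An \emph{automaton} $M=(Q,\delta,q_0,F)$ over $\Sigma$ has a set of states $Q$, a transition function $\delta\colon Q\times\Sigma\to Q$, an initial state $q_0$ and a set $F\subseteq Q$ of accepting states. We write $q_M(w)$ for the state it reaches on input $w$. It \emph{recognizes} the language whose value at $w$ is $1$ exactly when $q_M(w)\in F$. A \emph{DFA} is an automaton with $Q$ and $\Sigma$ finite. Over an alphabet of $r$ letters, DFAs with at most $s$ states recognize at most $2^ss^{sr}$ languages, since we may take $Q=\{1,\dots,s\}$ and $q_0=1$.

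The \emph{residual} of a language $L$ at a string $x$ is the language $L_x(z)=L(xz)$. The \emph{residual automaton} of $L$ has the residuals as its states, starts at $L$, moves from $L_x$ to $(L_x)_a=L_{xa}$ on the letter $a$, and accepts at the residuals whose value on the empty string is $1$. It reaches $L_w$ on input $w$, and so it recognizes $L$.

\section{Learning Advice DFAs}\label{sec:advice}

\subsection{Overview of advice DFAs}

Let $|\Sigma|=k$. The $i$th transition of an advice DFA may depend on the $i$th symbol of a fixed advice string. As in \cite{zhou}, the finite advice alphabet is arbitrary, so a symbol can name any transition function. On $\Sigma^{\le m}$, an advice DFA therefore amounts to a finite set $Q$, an initial state, a set $F\subseteq Q$, and functions $\delta_1,\dots,\delta_m\colon Q\times\Sigma\to Q$, of which $\delta_i$ is used on the $i$th letter. Let $\Ladv(n,m)$ be the set of concepts on $\Sigma^{\le m}$ so obtained with $|Q|\le n$. Counting the choices of $F$ and the $\delta_i$ gives
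\begin{equation}\label{eq:advice-count}
|\Ladv(n,m)|\le 2^n n^{nmk}.
\end{equation}

\subsection{Learning bound for advice DFAs}

\begin{proposition}\label{prop:advice}
Let $h\ge n\ge1$ and $c=h(h+1)/(h+1-n)$. Every $c$-consensus $H$ of a nonempty subset of $\Ladv(n,m)$ lies in $\Ladv(h,m)$.
\end{proposition}

\begin{proof}
As in \cite{kruckman}, call $u,v\in\Sigma^i$ equivalent if $H(uz)=H(vz)$ for all $z\in\Sigma^{\le m-i}$. Each class is accepting or rejecting, according to the value of $H$ on it. Let $s$ be the largest number of accepting classes at any one length, and $r$ the largest number of rejecting classes at any one length. Take $s$ accepting and $r$ rejecting states, and at each length assign to the classes distinct states of the matching kind. Appending a letter respects equivalence, which defines each $\delta_i$ on the assigned states; define it arbitrarily elsewhere. Starting from the state of the empty string, this advice DFA recognizes $H$. It remains to show that $s+r\le h$.

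If not, there are $h+1$ strings of which any two, $u$ and $v$, either have the same length and are inequivalent, or satisfy $H(u)\ne H(v)$. For each pair choose $z$ with $H(uz)\ne H(vz)$, taking $z$ empty if the lengths differ. An advice DFA with at most $n$ states sends $u$ and $v$ to the same state for at least $h+1-n$ of the pairs, and its language $L$ then has $L(uz)=L(vz)$. Since $2\binom{h+1}{2}/c=h+1-n$, this contradicts Lemma~\ref{lem:pairs}. \qed
\end{proof}

For $h=2n$ we have $c\le4n$, and for $h=n$ we have $c=n(n+1)$. Lemma~\ref{lem:learner} and \eqref{eq:advice-count} now give:

\begin{theorem}\label{thm:advice}
For $n\ge2$ and $m,k\ge1$, the (EQ+MQ)-query complexity of $\Ladv(n,m)$ is $O(n^2mk\log n)$ with queries from $\Ladv(2n,m)$, and $O(n^3mk\log n)$ with queries from $\Ladv(n,m)$.
\end{theorem}

\section{Learning Nominal DFAs}\label{sec:nominal}

\subsection{Overview of nominal DFAs}

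We work with the equality symmetry, as does \cite{zhou}. The elements of $\NN$ are \emph{atoms}, and $G$ is the group of all their permutations. Suppose that $G$ acts on a set $X$. A set of atoms $D$ \emph{supports} $x\in X$ if $\pi x=x$ whenever $\pi$ fixes $D$ pointwise. We call $X$ \emph{nominal} if each of its elements has a finite support. Each $x\in X$ then has a finite support $\supp(x)$ that is contained in all its finite supports \cite{gabbay-pitts,bkl}. The \emph{nominal dimension} of $X$ is $\sup_{x\in X}|\supp(x)|$, and $X$ is \emph{orbit-finite} if it has finitely many $G$-orbits.

A map $f$ is \emph{equivariant} if $f(\pi x)=\pi f(x)$ for all $\pi$ and $x$. The definitions give at once:
\begin{itemize}
\item $\supp(\pi x)=\pi(\supp(x))$;
\item permutations that agree on $\supp(x)$ send $x$ to the same element;
\item if $f$ is equivariant, then every support of $x$ supports $f(x)$.
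\end{itemize}
The group acts on pairs and strings entrywise, so these are supported by the union of the supports of their entries.

Fix a nonempty orbit-finite nominal set $A$, the alphabet, with $\ell$ orbits and nominal dimension $p$.

\begin{definition}[Nominal Automaton; Nominal DFA]
An automaton $(Q,\delta,q_0,F)$ over $A$ is \emph{nominal} if $Q$ is a nominal set, $\delta$ is equivariant, $q_0$ is fixed by $G$, and $F$ is a union of orbits. Its orbits and nominal dimension are those of $Q$. It is a \emph{nominal DFA} if $Q$ is orbit-finite.
\end{definition}

If $M$ is nominal, then the map $q_M$ is equivariant. Hence
\begin{equation}\label{eq:support}
\supp(q_M(w))\subseteq\supp(w),
\end{equation}
and the language $L$ of $M$ is a \emph{$G$-language}, meaning that $L(\pi w)=L(w)$ for all $\pi$ and $w$. Conversely, the residual automaton of any $G$-language $L$ is nominal. Indeed, let $G$ act on languages by $(\pi K)(z)=K(\pi^{-1}z)$. Then $\pi L_x=L_{\pi x}$, so $\supp(x)$ supports $L_x$, and the transitions, initial state and accepting states are preserved by $G$.

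For an integer $N\ge0$, write $[N]=\{1,\dots,N\}$. Let $S_N$ be the group of the $N!$ permutations that fix every atom outside $[N]$, and let $A_N$ be the set of letters supported by $[N]$. The next two lemmas allow us to replace $G$ by $S_N$ and $A$ by $A_N$.

\begin{lemma}\label{lem:finite}
If two elements $x,y$ of a nominal set lie in the same orbit and are supported by $[N]$, then $y=\sigma x$ for some $\sigma\in S_N$. In particular, each orbit has at most $N!$ elements supported by $[N]$.
\end{lemma}

\begin{proof}
Write $y=\pi x$. Then $\pi$ maps $\supp(x)\subseteq[N]$ bijectively onto $\supp(y)\subseteq[N]$. Extend this bijection to some $\sigma\in S_N$; then $\sigma x=\pi x$. \qed
\end{proof}

\begin{lemma}[Reusing Atoms; cf.\ \cite{kaminski-francez}]\label{lem:reuse}
Let $M$ be a nominal automaton of nominal dimension at most $N-p$, possibly with infinitely many orbits. For every $w\in A^*$ there is a $w'\in A_N^*$ such that $q_M(w')$ and $q_M(w)$ lie in the same orbit.
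\end{lemma}

\begin{proof}
We use induction on $w$, the empty string being trivial. Suppose that $w'\in A_N^*$ and $q_M(w')=\pi q_M(w)$, and let $a\in A$. The set $D=\supp(q_M(w'))$ lies in $[N]$ by \eqref{eq:support}, and omits at least $p$ atoms of $[N]$. Since $|\supp(\pi a)|\le p$, some $\rho\in G$ fixes $D$ pointwise and maps $\supp(\pi a)\setminus D$ into $[N]\setminus D$. Then $a'=\rho\pi a$ lies in $A_N$, and $\rho$ fixes $q_M(w')$, so
\[
q_M(w'a')=\delta\bigl(\rho\pi q_M(w),\,\rho\pi a\bigr)=\rho\pi\, q_M(wa).
\]
Thus $w'a'$ serves for $wa$. \qed
\end{proof}

\begin{example}
The string $w'$ need not be a renaming of $w$. Over $A=\NN$, an automaton that stores the last letter can check that adjacent letters differ. Two atoms suffice for it, and the proof turns $1\,2\,3\,4\,5$ into an alternating string such as $1\,2\,1\,2\,1$.
\end{example}

For the rest of the section, let $n\ge1$ and $k\ge0$, and put
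\[
N=2k+p,\qquad c=n(n+1)\,N!.
\]

\subsection{Counting the languages of nominal DFAs}

\begin{proposition}\label{prop:count}
$\ln|\Lnom(n,k)|\le \ell n\,(N!)^2\ln(2n\,N!)$.
\end{proposition}

\begin{proof}
Suppose that $L,L'\in\Lnom(n,k)$ differ at $w$. Running their automata in parallel gives a nominal automaton of nominal dimension at most $2k$. By Lemma~\ref{lem:reuse}, some $w'\in A_N^*$ reaches the same orbit of pairs of states as $w$, so $L$ and $L'$ also differ at $w'$. Each member of $\Lnom(n,k)$ is therefore determined by its restriction to $A_N^*$.

On $A_N^*$, a nominal DFA visits only states supported by $[N]$, by \eqref{eq:support}. By Lemma~\ref{lem:finite}, each restriction is thus recognized by an ordinary DFA with at most $s=n\,N!$ states, over the alphabet $A_N$ of at most $r=\ell\,N!$ letters. There are at most $2^ss^{sr}\le(2s)^{sr}$ such languages. \qed
\end{proof}

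\subsection{Consensus of nominal DFAs}

\begin{proposition}\label{prop:consensus}
Every $c$-consensus $H$ of a nonempty subset of $\Lnom(n,k)$ lies in $\Lnom(n,k)$.
\end{proposition}

\begin{proof}
If $H(\pi w)\ne H(w)$, then Lemma~\ref{lem:pairs} with $t=1$ gives an $L\in\Lnom(n,k)$ with $L(\pi w)\ne L(w)$, which is impossible. So $H$ is a $G$-language, and its residual automaton is nominal. We show that this automaton has nominal dimension at most $k$ and at most $n$ orbits.

Whenever $H_u\ne H_v$, there is a $z$ with $H(uz)\ne H(vz)$, and an automaton whose language also differs on $uz$ and $vz$ must send $u$ and $v$ to different states. Lemma~\ref{lem:pairs} therefore gives:
\begin{quote}
$(*)$ For any list of at most $c/2$ pairs $(u,v)$ with $H_u\ne H_v$, some nominal DFA $M$ with at most $n$ orbits and nominal dimension at most $k$ has $q_M(u)\ne q_M(v)$ for every pair on the list.
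\end{quote}

\textbf{Dimension.} Suppose that $\supp(H_x)$ contains distinct atoms $\alpha_0,\dots,\alpha_k$. Choose an atom $\beta\notin\supp(x)$, and let $\tau_i$ swap $\alpha_i$ and $\beta$. Then $H_{\tau_ix}\ne H_x$, since $\beta$ lies in $\supp(\tau_iH_x)$ but not in $\supp(H_x)$. As $k+1\le(2k)!\le c/2$, we may apply $(*)$ to the pairs $(\tau_ix,x)$, obtaining an $M$ such that every $\tau_i$ moves $q_M(x)$. By \eqref{eq:support}, $\beta\notin\supp(q_M(x))$. So this support contains all $k+1$ atoms $\alpha_i$, a contradiction.

\textbf{Orbits.} Suppose that $H_{x_0},\dots,H_{x_n}$ lie in distinct orbits. The dimension bound just proved lets us apply Lemma~\ref{lem:reuse} to the residual automaton, so we may take $x_0,\dots,x_n\in A_N^*$. Apply $(*)$ to the $\binom{n+1}{2}N!=c/2$ pairs
\[
(\sigma x_i,\,x_j),\qquad 0\le i<j\le n,\quad\sigma\in S_N.
\]
The resulting $M$ has $\sigma q_M(x_i)\ne q_M(x_j)$ for all these $i,j,\sigma$. The $n+1$ states $q_M(x_i)$ are supported by $[N]$, so by Lemma~\ref{lem:finite} they lie in distinct orbits, a contradiction. \qed
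\end{proof}

\subsection{Learning bound for nominal DFAs}

\begin{theorem}\label{thm:nominal}
Fix an orbit-finite alphabet $A$. For $n\ge2$ and $k\ge1$, the (EQ+MQ)-query complexity of $\Lnom(n,k)$ with queries from $\Lnom(n,k)$ is at most $(2k)^{O(k)}n^3\log n$. In particular, it is at most $n^{O(k)}/k^k$ for $k\le n^{O(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:learner} and Propositions~\ref{prop:count} and~\ref{prop:consensus}, the query complexity is at most
\begin{equation}\label{eq:explicit}
1+\ell\,n^2(n+1)\,(N!)^3\ln(2n\,N!).
\end{equation}
Since $N\le(p+2)k$, we have $N!\le N^N\le(2k)^{O(k)}$, which gives the first bound. If $k\le n^d$ for a constant $d$, then $2k\le n^{d+1}$, so the first bound multiplied by $k^k$ is at most $n^{O(k)}$. \qed
\end{proof}

\begin{remark}\label{rem:range}
The conditions on $n$ and $k$ lose nothing from \cite[Theorem~6]{zhou}. The class contains both constant languages, so its query complexity is at least $2$. An upper bound $n^{dk}/k^k$ is therefore possible only if $n\ge2$ and $1\le k\le n^d$. The explicit bound \eqref{eq:explicit} holds for all $n\ge1$ and $k\ge0$.
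\end{remark}

\section{Conclusion}

Over a fixed alphabet and in any fixed nominal dimension, nominal DFAs with $n$ orbits can be learned with $O(n^3\log n)$ membership and proper equivalence queries. This is the same order as the majority-vote argument gives for ordinary DFAs; the atoms cost only a factor that depends on $k$.

We have not optimized that factor. When $k$ is comparable to $n$, the explicit estimates in \cite{zhou} have a smaller constant in the exponent than \eqref{eq:explicit}, and we leave the optimal dependence on $k$ open. Other data symmetries would also need a further idea. Over ordered atoms, an automaton of dimension one can accept exactly the increasing strings of a prescribed length, so Lemma~\ref{lem:reuse} fails there.

\end{document}
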